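# Permissible quantum extensions of classical 2×2 games with any finite number of strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $2\times2$ games extended in the maximally entangled Eisert–Wilkens–Lewenstein scheme. Both players use the same finite set of unitary strategies, taken up to a global phase and containing the two classical strategies. We determine all such sets, of any size, for which isomorphic classical games always have isomorphic extensions. They form five classes, none of which can be omitted. No assumption is made about the form of the isomorphism. For four strategies we list the operators explicitly. The list shows that the previously known classification is incomplete, and that the criterion on which it rests is not necessary for invariance.

## 1 Introduction

The Eisert–Wilkens–Lewenstein (EWL) scheme [1] turns a $2\times2$ game into a game whose strategies are unitary operations on an entangled pair of qubits. The solutions of the new game depend strongly on which operations are allowed [2]. Frąckiewicz [3] proposed a test for this choice: classical games that differ only in the order of their rows or columns should have isomorphic extensions. Strategy sets that pass the test are called permissible. The whole group $\mathsf{SU}(2)$ passes it, because a certain map $\varphi$ of this group compensates for a change of order.

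Frąckiewicz and Szopa [4] found all permissible sets with three strategies. Frąckiewicz, Gorczyca-Goraj and Szopa [5] gave a sufficient condition for a finite set, namely that it be closed under $\varphi$ up to payoff equivalence. From this condition they derived five classes A–E of four-strategy extensions. These classes were later used to study Nash equilibria [6] and were implemented in software [7]. We know of no earlier classification for more than four strategies.

The aim of this paper is to solve the problem for every finite number of strategies. We keep the setting of [5]: two players, maximal entanglement, and one common strategy set containing the classical strategies. Theorem 1 gives a necessary and sufficient description of the permissible sets, in which the condition of [5] is one half of the first class. Theorem 2 gives the complete list for four strategies. It contains a three-parameter family, most of which lies outside the classes A–E, and one-parameter families that violate the condition of [5].

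We use the quaternion form of the EWL game, which is due to Landsburg [8]. The invariance of the game under a common translation of both strategies is also known [8, 9], and the product of the four coordinates of a quaternion already plays a role in [8]. The new difficulty is that finite extensions have isomorphisms that do not come from symmetries of the full game.

Section 2 fixes the notation and restates the problem. Section 3 describes when two strategies can be modified without changing the outcome, and determines payoff equivalence. Section 4 contains the classification, and Section 5 treats four strategies.

## 2 Preliminaries

### 2.1 Classical games

A $2\times 2$ game is a bimatrix
$$\Gamma=\begin{pmatrix}\Delta_{00}&\Delta_{01}\\ \Delta_{10}&\Delta_{11}\end{pmatrix},\qquad \Delta_{st}\in\mathbb R^2 .$$
As in [4, 5], two bimatrix games are *isomorphic* if one is obtained from the other by permuting rows and permuting columns. We write $\Gamma^1,\Gamma^2,\Gamma^3$ for $\Gamma$ with its rows, its columns, or both exchanged.

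### 2.2 The Eisert–Wilkens–Lewenstein scheme

The strategies are the matrices
$$U(\theta,\alpha,\beta)=\begin{pmatrix}e^{\mathrm i\alpha}\cos\frac\theta2&\mathrm ie^{\mathrm i\beta}\sin\frac\theta2\\ \mathrm ie^{-\mathrm i\beta}\sin\frac\theta2&e^{-\mathrm i\alpha}\cos\frac\theta2\end{pmatrix}.$$
The state $J^\dagger(U_1\otimes U_2)J|00\rangle$, where $J=(I\otimes I+\mathrm i\sigma_x\otimes\sigma_x)/\sqrt2$, is measured in the computational basis. The outcome $st$ pays $\Delta_{st}$.

We identify $U(\theta,\alpha,\beta)$ with the quaternion
$$x=x_0+x_1i+x_2j+x_3k=\cos\tfrac\theta2\,(\cos\alpha+k\sin\alpha)+\sin\tfrac\theta2\,(i\cos\beta+j\sin\beta).$$
A global sign is irrelevant, so we work in the group $G\cong\mathsf{SO}(3)$ of nonzero quaternions modulo real factors. We put
$$e_0=1,\quad e_1=i,\quad e_2=j,\quad e_3=k,\qquad K=\{1,i,j,k\},\qquad w=i+j,$$
$$x^*=wxw^{-1}=x_0+x_2i+x_1j-x_3k,\qquad P(x)=(x_0^2,x_1^2,x_2^2,x_3^2)/|x|^2 .$$
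Thus $K$ is a Klein four-group. The classical strategies $I$ and $\mathrm iX$ are $1$ and $i$. The map $\varphi(U(\theta,\alpha,\beta))=U(\pi-\theta,2\pi-\beta,\pi-\alpha)$ of [3, 5] is $x\mapsto ix$.

Expanding the payoff formula [5, Eq. (15)] shows that, for unit quaternions $x,y$, the profile $(x,y)$ gives the outcomes $00,10,01,11$ with probabilities equal to the squares of
$$\begin{aligned}&x_0y_0+x_1y_2+x_2y_1-x_3y_3,&&x_1y_0-x_0y_2+x_2y_3+x_3y_1,\\ &x_2y_0-x_0y_1-x_1y_3-x_3y_2,&&x_3y_0+x_0y_3-x_1y_1+x_2y_2 .\end{aligned}$$
So the distribution of outcomes is $P(x(y^*)^{-1})$, which is Landsburg's formula [8] in the present conventions. We therefore represent the second player's strategy $y$ by $b=y^*$.

We have $P(x^{-1})=P(x)$. For $v\in K$, the vector $P(vx)=P(xv)$ is a permutation of $P(x)$. The choices $v=i,j,k$ correspond to $\Gamma^1,\Gamma^2,\Gamma^3$.

**Throughout, $S$ is a finite subset of $G$ containing $1$ and $i$.**

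**Definition 1.** The set $S$ is *permissible* if, for every $\Gamma$, the EWL extensions of $\Gamma,\Gamma^1,\Gamma^2,\Gamma^3$ in which both players use $S$ are isomorphic.

For a map $g$ we write $g^*(x)=g(x^*)^*$.

**Definition 2.** A *relabelling* of $S$ consists of maps $f\colon S\to G$ and $g\colon S^*\to G$ with $f(1)=g(1)=1$, and elements $u,u'\in K$ and $r\in G$, such that
$$P(f(a)g(b)^{-1})=P(ab^{-1})\qquad(a\in S,\ b\in S^*),\tag{1}$$
$$S=uf(S)\,r=u'g^*(S)\,r^*,\qquad uu'\in\{i,j\}.\tag{2}$$

**Proposition 1.** *The following are equivalent:*

1. *$S$ is permissible;*
2. *there are permutations $F$ of $S$ and $F'$ of $S^*$ with*
$$P(F(a)F'(b)^{-1})=P(iab^{-1})\qquad(a\in S,\ b\in S^*);\tag{3}$$
3. *$S$ has a relabelling.*

*Proof.* Fix a pair of permutations. The games $\Gamma\in\mathbb R^8$ for which this pair is an isomorphism between the extensions of $\Gamma$ and $\Gamma^1$ form a linear subspace. Finitely many proper subspaces cannot cover $\mathbb R^8$. So if $S$ is permissible, one pair works for all $\Gamma$, which is (3).

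The pair $(F,F')$ satisfies (3) exactly when $(F'^*,F^*)$ satisfies (3) with $j$ in place of $i$. Composing the two pairs gives the identity with $k$. Hence 2 implies 1.

Given (3), put $r=F'(1)$, so that $F(1)=ir$. Then $f(a)=iF(a)r^{-1}$, $g(b)=F'(b)r^{-1}$, $u=i$, $u'=1$ define a relabelling. Conversely, a relabelling gives permutations $F(a)=uf(a)r$ and $F'(b)=u'^*g(b)r$. They satisfy (3) with $i$ replaced by $uu'^*\in\{i,j\}$, which suffices by the previous paragraph. ∎

Two operations turn relabellings into relabellings:

- *recolouring by* $v\in K$ replaces $(f,g,u,u',r)$ by $(vfv,\,vgv,\,uv,\,u'v^*,\,vr)$;
- *exchanging the players* replaces it by $(g^*,f^*,u',u,r^*)$.

From (1) and (2) we also get
$$ur\in S,\qquad u'^*r\in S^*,\qquad f(a)=vg(b)\ \text{ whenever } a=vb,\ v\in K.\tag{4}$$

### 2.3 Rotations and sheets

When $l,m,n$ occur together, they denote $1,2,3$ in some order. We put $\bar1=2$, $\bar2=1$, $\bar3=3$.

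Let $(x_{st})$ be the matrix of the rotation $\xi\mapsto x\xi x^{-1}$ of $\mathbb R^3$, and let $x_{[s]}$ be its $s$-th row. For unit $x$,
$$x_{ll}=2(x_0^2+x_l^2)-1,\qquad x_{ml}=2(x_mx_l-\varepsilon_{mln}x_0x_n),\tag{5}$$
where $\varepsilon_{mln}$ is the sign of the permutation. Thus knowing $P(xy^{-1})$ is the same as knowing the three products $\langle x_{[s]},y_{[s]}\rangle$. Define
$$C_{st}=\{x: x_{st}=\pm1\}=\{x:e_sx=xe_t\},\qquad C_s=C_{ss}.$$
These sets are invariant under multiplication by $K$ on either side, and $C_{st}^*=C_{\bar s\bar t}$.

We call $x$ *thin* if at most two of its coordinates are nonzero, that is, if $x\in C_1\cup C_2\cup C_3$. Otherwise $x$ is *thick*. It is *full* if all four coordinates are nonzero.

The *sign* of a full element is the sign of $x_0x_1x_2x_3$. It is preserved by multiplication by $K$ on either side, and reversed by inversion and by $*$. The eight elements $1\pm i\pm j\pm k$ form a set $H$, which splits according to sign into
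$$H_+=C_{21}\cap C_{32}\cap C_{13},\qquad H_-=C_{12}\cap C_{23}\cap C_{31}.$$
The union $K\cup H$ is the tetrahedral group, and $K,H_+,H_-$ are the cosets of $K$ in it.

**Definition 3.** For $m\ne l$ and a line $L\subset e_l^\perp$ through the origin, the set
$$\Sigma=\Sigma_l(m,L)=\{x\notin C_l: x_{[m]}\in L\}$$
is an *$l$-sheet*. It is *straight* if $L$ is a coordinate axis, and *oblique* otherwise. Its *dual* is $\Sigma^\circ=\Sigma_l(n,L^\perp\cap e_l^\perp)$. Two elements are *$l$-dual* if they lie in dual $l$-sheets.

The straight $l$-sheets are the sets $C_{st}\setminus C_l$ with $s,t\neq l$. Every sheet is invariant under left multiplication by $K$. If $r\in K\cup C_l$, then $\Sigma_l(m,L)r=\Sigma_l(m,r^{-1}Lr)$. Moreover, $\Sigma_l(m,L)^*=\Sigma_{\bar l}(\bar m,L^*)$.

For a 3-sheet we put $\Sigma^\dagger=(\Sigma^\circ)^*$. This operation keeps $m$ and reflects $L$ in the $i$-axis. Hence $\Sigma^\dagger=\Sigma$ exactly when $\Sigma$ is straight.

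**Lemma 1.**

(a) *Distinct $l$-sheets are disjoint. The $l$-sheets $C_m\setminus K$ and $C_n\setminus K$ are dual. Every other $l$-sheet consists of full elements of one sign, and its dual has the opposite sign.*

(b) *An element of $H$ lies in exactly three sheets, all straight. A thick element of $C_{mn}\setminus H$ lies in exactly two: a straight $l$-sheet and an oblique $n$-sheet. Any other thick element lies in at most one sheet, which is oblique.*

(c) *Two thick elements, not both in $H$, are $l$-dual for at most one $l$.*

(d) *If a thick $x$ is $l$-dual to $x^*$, then these dual sheets are straight and $x\in C_{12}\cup C_{21}$. If also $l\ne3$, then $x\in H$.*

*Proof.* (a) The equalities $x_{ml}=x_{nl}=0$ force $x\in C_l$, which gives disjointness. The two named sheets contain all thin elements outside $C_l$. By (5), a thick $x$ with $x_{ml}=0$ is full and has sign $\varepsilon_{mln}$.

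(b) The sheets containing a thick $x$ correspond to the off-diagonal zeros of its matrix. If two zeros lie in different rows and columns, orthogonality of those rows produces two zeros in one row. So any two zeros force an entry $\pm1$, and then $x\in C_{mn}$ for some $m\ne n$. For a thick $x\in C_{mn}$, either the complementary $2\times2$ block has a zero and $x\in H$, or the only off-diagonal zeros are at $(m,l)$ and $(l,n)$.

(c) Otherwise, by (b), one element lies in some $C_{mn}\setminus H$, while the other lies in $C_{nm}$ and in an oblique $n$-sheet. This contradicts (b).

(d) Let $\Sigma$ be the $l$-sheet of $x$, so that $x^*\in\Sigma^\circ\cap\Sigma^*$. If $\Sigma$ were oblique, (b) would give $\Sigma^\circ=\Sigma^*$. Then $l=3$ and $\Sigma^\dagger=\Sigma$, a contradiction. So $\Sigma$ is straight, which settles the case $l=3$. If $l\neq3$, then $x^*$ lies in two straight sheets and hence in $H\subset C_{12}\cup C_{21}$. ∎

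## 3 Determining the criteria for valid strategy sets

### 3.1 Compatible pairs

A *pair* is $(x,x')\in G^2$ with $P(x)=P(x')$. Pairs $(x,x')$ and $(y,y')$ are *compatible* if $P(xy^{-1})=P(x'y'^{-1})$. Condition (1) says that all $(a,f(a))$ and $(b,g(b))$ are pairs, and that each pair of the first player is compatible with each pair of the second.

**Definition 4.** A pair $(x,x')$ has *colour* $v\in K$ if $x'=vxv$. It has *root* $y\in G$ if $(x,x')=(vy,vy^{-1})$ for some $v\in K$.

In a pair, $x'$ is obtained from $x$ by changing signs of coordinates. Conjugation by $K$ realizes the even sign changes, and $x\mapsto e_sx^{-1}e_s$ changes the sign of $x_s$ alone. This has the following consequences.

- If $x$ is full, the pair has either a unique colour or a unique root, but not both.
- If $x$ is not full, the pair has a colour and a root, and both are unique if $x$ is thick. A root $y$ with $y_s=0$ gives the colour $e_s$.
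- If $x\in C_l\setminus K$, the colours form a coset of $\{1,e_l\}$. If $x\in K$, the pair has all four colours.

Recolouring by $v$ multiplies all colours and roots on the left by $v$.

**Lemma 2.**

(a) *Pairs with roots $x$ and $y$, where $x$ is full, are compatible if and only if $y\in\operatorname{span}(x,e_s)$ for some $s\in\{0,1,2,3\}$.*

(b) *A pair without a colour is not compatible with a coloured pair of full elements.*

(c) *Pairs with a common colour are compatible. Pairs $(x,x')$ and $(y,y')$ with colours $v$ and $ve_l$ are compatible if and only if $x\in C_l$, or $y\in C_l$, or $x$ and $y$ are $l$-dual.*

(d) *If two coloured pairs are compatible and one of them consists of thin elements, they have a common colour.*

*Proof.* Two quaternions of equal norm have the same $P$ exactly when their sum and difference have disjoint supports. Write $\vec x$ for the imaginary part of $x$ and $\bar x$ for its conjugate.

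(a) Compatibility means $P(x\bar y)=P(\bar yx)$. This says that the vectors $\vec x\times\vec y$ and $y_0\vec x-x_0\vec y$ have disjoint supports. They are orthogonal vectors of $\mathbb R^3$, so this happens exactly when one of them lies on a coordinate axis.

The first vector is orthogonal to $\vec x$, which has no zero coordinate. It therefore lies on an axis only if it vanishes, that is, if $y\in\operatorname{span}(x,1)$. The second equals $y_0x-x_0y$. It lies in $\mathbb Re_l$ exactly when $y\in\operatorname{span}(x,e_l)$.

(b) Compatibility is unaffected by conjugating both second entries by an element of $K$, or by multiplying a pair on the left by one. So we may take the pairs to be $(x,\bar x)$ and $(y,y)$, with $x,y$ full. The sum and difference are then $2x_0\bar y$ and $2\vec x\bar y$. The first is full and the second is nonzero.

(c) The first statement is clear. For the second take $v=1$. Conjugation by $e_l$ negates the matrix entries with exactly one index equal to $l$. So compatibility means
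$$x_{ml}y_{ml}=0,\qquad x_{nl}y_{nl}=0,\qquad x_{lm}y_{lm}+x_{ln}y_{ln}=0 .$$
These equations hold if $x$ or $y$ is in $C_l$. Otherwise the first two say, after naming $m$ and $n$ suitably, that $x_{ml}=y_{nl}=0$. Then $x_{[m]}$ and $y_{[n]}$ lie in the plane $e_l^\perp$. They are orthogonal there to the nonzero projections of $x_{[l]}$ and $y_{[l]}$, respectively. The third equation thus says $x_{[m]}\perp y_{[n]}$.

(d) Let the colours be $v$ and $ve_l$. A pair in $C_l$ has both of them. If neither pair is in $C_l$, then (c) and Lemma 1(a) give $x\in C_m$ and $y\in C_n$. So $ve_m=ve_le_n$ is a common colour. ∎

### 3.2 Payoff equivalent strategies

Write $x\equiv y$ if $P(xb^{-1})=P(yb^{-1})$ for all $b\in S^*$, and let $[x]$ be the class of $x$. This is payoff equivalence against $S$ in all games $\Gamma$. It is the same relation for both players.

**Lemma 3.** *Let $a\in S$ and $x\in G\setminus\{a\}$. Then $x\equiv a$ if and only if one of the following holds.*

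- (E1) *$S\subset C_3\cup C_{st}$ for some $s,t\in\{1,2\}$, $a\notin C_3$, and $x=kak$.*
- (E2) *$S\subset C_{\bar l}\cup C_{l3}$ or $S\subset C_{\bar l}\cup C_{3l}$ for some $l\in\{1,2\}$, $a\in H$, and $x=e_lae_l$.*

*Proof.* The relation $x\equiv a$ says that $(a,x)$ is a pair compatible with $(b,b)$ for every $b\in S^*$. By Lemma 2(b) with $b=a^*$, it has a colour $e_l$, and $a\notin C_l$ because $x\ne a$. By Lemma 2(c), the relation then says that every $b\in S^*\setminus C_l$ is $l$-dual to $a$.

If $a\in C_m\setminus K$, this means $S^*\subset C_l\cup C_n$. Since $a^*\in C_{\bar m}\setminus K$, we get $m\ne3$, and (E1) holds with $s=t=m$.

If $a$ is thick, Lemma 1(d) gives $a\in C_{mn}$ for a suitable naming of $m,n$. The condition becomes $S\subset C_{\bar l}\cup C_{\bar n\bar m}$. This is (E1) if $l=3$. If $l\ne3$, then $a\in H$ and we obtain (E2).

Conversely, under (E1) with $l=3$, or under (E2), the set $S^*\setminus C_l$ lies in the sheet dual to the $l$-sheet of $a$. ∎

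Each class $[a]$ with $a\in S$ is therefore finite. The union $\widehat S$ of these classes satisfies every inclusion in (E1) and (E2) that $S$ satisfies. Applying the lemma to $\widehat S$ gives
$$x\equiv a\in S\quad\Longrightarrow\quad P(xb^{-1})=P(ab^{-1})\ \text{ for all } b\in\widehat S^{\,*}.\tag{6}$$

**Definition 5.** The set $S$ is *stable* under a bijection $\Phi$ of $G$ if the list $(\Phi([a]))_{a\in S}$ is a rearrangement of the list $([a])_{a\in S}$. It is *invariant* under a map if that map takes $S$ onto itself.

Unless $S$ lies in one of the eight sets named in Lemma 3, stable means invariant. Stability under $x\mapsto ix$ is the criterion of [5, Proposition 2], with classes counted with multiplicity.

## 4 Permissible extensions combining any finite number of strategies

For $Z\subset G$ let $\operatorname{St}(Z)=\{v\in K:vZ=Z\}$. Let $T_\xi$ be the group of rotations about a vector $\xi$. For a 3-sheet $\Sigma$, let $\kappa_\Sigma(x)=kxk$ if $x\in\Sigma$, and $\kappa_\Sigma(x)=x$ otherwise.

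**Theorem 1.** *A finite set $S\subset G$ containing $1$ and $i$ is permissible if and only if it belongs to at least one of the following classes. In II, IV and V, $u$ and $u'$ are some elements of $K$ with $uu'\in\{i,j\}$.*

**I.** *$S$ is stable under $x\mapsto ix$ or under $x\mapsto jx$.*

**II.** *$S$ is stable under both $x\mapsto uxr$ and $x\mapsto u'xr^*$. Here $r$ is a half-turn whose axis makes the angle $\pi/2^d$ with $w$, for an integer $d\ge2$.*

**III.** *$S\subset K\cup H$, $\ |S\cap K|\neq3$, and $\operatorname{St}(S\cap H_+)\operatorname{St}(S\cap H_-)^*=K$.*

**IV.** *$S\subset KT$, where $T=T_{i-j+\tau k}$ with $\tau\neq0$, and $S$ is invariant under both*
$$vt\mapsto uvt^{-1}r\quad\text{and}\quad vt\mapsto u'vt^{-1}r^{-1}\qquad(v\in K,\ t\in T).$$
*Here $r\in T$ is a rotation through $2\pi/2^d$, for an integer $d\ge2$.*

**V.** *$S\subset C_3\cup\Sigma\cup\Sigma'$ for two distinct 3-sheets with $\{\Sigma^\dagger,\Sigma'^\dagger\}=\{\Sigma,\Sigma'\}$, and $S$ is invariant under both*
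$$x\mapsto u\,\kappa_\Sigma(x)\,r\quad\text{and}\quad x\mapsto u'\kappa_{\Sigma'^\dagger}(x)\,r^*$$
*for some $r\in K\cup Kw$.*

The classes overlap, but none can be omitted (Section 4.6). The theorem follows from Proposition 1 and Propositions 2–6 below. These show that each class is permissible, and together they cover every relabelling.

### 4.1 Extensions of classes I and II

Call a relabelling *regular* if $f(a)\equiv a$ and $g^*(a)\equiv a$ for all $a\in S$.

**Proposition 2.** *$S$ has a regular relabelling if and only if it belongs to class I or II.*

*Proof.* Suppose $S$ is stable under $x\mapsto uxr$ and $x\mapsto u'xr^*$, with $uu'\in\{i,j\}$. This includes class I, with $r=u'=1$. Stability lets us choose $f(a),g^*(a)\in[a]$ satisfying (2), and (1) follows from (6).

Conversely, take a regular relabelling and put $F(a)=uf(a)r$. If $x\equiv a$, then (6) gives $P(xg(b)^{-1})=P(f(a)g(b)^{-1})$ for all $b\in S^*$. Since $S^*=u'^*g(S^*)r$, this means $uxr\equiv F(a)$. So $u[a]r\subset[F(a)]$, and summing cardinalities over $a\in S$ gives equality. Hence $S$ is stable under $x\mapsto uxr$, and likewise under $x\mapsto u'xr^*$.

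Assume that $S$ is not in class I. It remains to normalize $r$. The maps $x\mapsto vxh$, with $v\in K$ and $h\in G$, under which $S$ is stable form a group. It is finite because $vh\in\widehat S$. Put $\psi(h)=1$ if $v\in\{1,k\}$ and $\psi(h)=-1$ otherwise. This is well defined because $S$ is not in class I. So $\psi$ is a character of the finite group $D=\langle r,r^*\rangle$, and $\psi(r)\ne\psi(r^*)$.

Thus $h\mapsto(\psi(h),\psi(h^*))$ maps $D$ onto $\{\pm1\}^2$. A finite rotation group is cyclic, dihedral, or isomorphic to $A_4$, $S_4$ or $A_5$. Only dihedral groups of order divisible by four have such a quotient. If $|D|>4$, the cyclic subgroup of index two is characteristic, hence $*$-invariant. Its image then lies in the diagonal of $\{\pm1\}^2$, so this subgroup does not contain $r$. In all cases $r$ is therefore a half-turn.

Put $z=rw$. Since $z^2=rr^*$ and $\psi(rr^*)=-1$, the order of $z$ is divisible by four. So some odd power $z^p$ is a rotation through $2\pi/2^d$ with $d\geq2$. The element $r_1=z^pw=(rr^*)^{(p-1)/2}r$ of $D$ is a half-turn whose axis makes the angle $\pi/2^d$ with $w$. Finally $\psi(r_1r_1^*)=\psi(z^{2p})=-1$, so $S$ is in class II with $r_1$. ∎

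### 4.2 Extensions of class III

**Proposition 3.** *A set $S\subset K\cup H$ is permissible if and only if it belongs to class III.*

*Proof.* Put $S_0=S\cap K$ and $S_\pm=S\cap H_\pm$. On the blocks $S_0\times S_0^*$, $S_+\times S_-^*$ and $S_-\times S_+^*$ we have $ab^{-1}\in K$. Elsewhere $P(ab^{-1})$ is uniform.

In class III, each block $Z\times Z'$ has $\operatorname{St}(Z)\operatorname{St}(Z')=K$. Choose $v\in\operatorname{St}(Z)$ and $v'\in\operatorname{St}(Z')$ with $vv'=i$. Multiplying $Z$ by $v$ and $Z'$ by $v'$, separately in each block, gives (3).

Conversely, let $S$ be permissible. Then each $v\in K$ occurs equally often as $ab^{-1}$. So $|S_0|^2+2|S_+||S_-|$ is divisible by four. Hence $S_0$ is $\{1,i\}$ or $K$, and the first block contributes equally to all $v$.

If $v$ occurs $\nu(v)$ times in the second block, it occurs $\nu(v^*)$ times in the third. It follows that
$$|S_+\cap S_-^*|=\nu(1)=|S_+||S_-|/4 .$$
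There are two possibilities. One of $S_\pm$ may have $0$ or $4$ elements, and then its stabilizer is $K$. Otherwise $S_+$ and $S_-^*$ have two elements each and share exactly one. Their stabilizers are then distinct subgroups of order two, whose product is $K$. ∎

### 4.3 Extensions of class IV

**Proposition 4.** *Sets of class IV are permissible. If $S$ has a relabelling in which some pair has no colour, then $S$ belongs to class I, III or IV.*

*Proof.* In class IV we have $t^*=t^{-1}$ on $T$. Let $f$ and $g$ both send $vt$ to $vt^{-1}$. Then (1) holds because $T$ is commutative, and (2) is the assumed invariance.

Now let some pair of a relabelling have no colour. Both $S$ and $S^*$ then contain full elements. By Lemma 2(b), no full pair of either player has a colour. So all pairs have roots. Let $X$ and $Y$ be the sets of roots belonging to $S\setminus K$ and $S^*\setminus K$. Then $KY=(KX)^*$.

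Regard $G$ as a projective space. Call $y$ *adjacent* to a full point $x$ if it is obtained from $x$ by changing at most one homogeneous coordinate. By Lemma 2(a), every point of $Y$ is adjacent to every full point of $X$, and conversely. In particular, all these roots are thick. We need the following fact.

(⋆) *If $y,y'$ are adjacent to a full $x$ and are roots of compatible pairs, then $x,y,y'$ are collinear.*

Suppose not. Then $y$ and $y'$ arise by multiplying two different coordinates of $x$ by $\lambda\neq1$ and $\mu\ne1$. If $\lambda\neq0$, the coordinate ratios of $y'$ to $y$ are $1/\lambda,\mu,1,1$, contrary to Lemma 2(a). The case $\mu\ne0$ is symmetric. If $\lambda=\mu=0$, the pairs have different colours, and their elements lie in no $C_l$ and in no sheet. This contradicts Lemma 2(c) and proves (⋆).

*Step 1: $X\cup Y$ lies on a line through a point of $K$.*

If $r\notin K$, then by (4) the pairs of $ur$ and $u'^*r$ have the same root $x\in X\cap Y$. Suppose first that this root has a zero coordinate $x_s$. Every full root then lies on the line through $x$ and $e_s$. Any other root in $X\cup Y$ has the same colour as $x$, so its coordinate $s$ vanishes. Being adjacent to a full point of that line, it equals $x$.

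It remains to treat the cases where $r$ is full or $r\in K$. We show that $X$ then contains adjacent full points $x,x'$ of opposite signs. If $r$ is full, take the common root $x$ and a point $x'\in X\cap Kx^*$. They are adjacent because $x\in Y$.

If $r\in K$, take any full $x\in X$. By (2) there is $x'\in X\cap Kx^{-1}r$, and it has the opposite sign. Choose $y\in Y\cap Kx^*$ and $y'\in Y\cap Kx'^*$. These are distinct and are adjacent to both $x$ and $x'$.

Suppose that $x$ and $x'$ are not adjacent. Then $x'$ arises from $x$ by multiplying two coordinates by $\lambda,\mu\neq1$ with $\lambda\mu<0$. Since $\lambda\ne\mu$, the only points adjacent to both arise by performing just one of these multiplications. They must be $y$ and $y'$.

Let $Q(z)$ be the variance of the four numbers $\log|z_s|$. It takes the same value at $x,x',y,y'$, because their absolute coordinates agree up to order and scale. Hence
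$$0=Q(x)+Q(x')-Q(y)-Q(y')=-\tfrac18\log|\lambda|\,\log|\mu| .$$
So exactly one of $|\lambda|,|\mu|$ is $1$, and exactly three of the numbers $\log|x'_s/x_s|$ are equal. But $x'\in Kx^{-1}K$, so for unit representatives these numbers have the form $p,-p,p',-p'$. If three of them are equal, all four are. This is a contradiction.

So in both cases $x$ and $x'$ are adjacent. By (⋆), $Y$ lies on the line joining them. The set $Y$ also contains two full points of opposite signs, so (⋆) puts $X$ on the same line.

*Step 2: the position of the line.*

Recolour so that the line passes through $1$. It is then a group $T=T_\xi$, where $\xi$ has no zero coordinate. We have $S\cup S^*\subset KT$, and both $f$ and $g$ send $vt$ to $vt^{-1}$. The set $Z=X\cup Y\subset T\setminus\{1\}$ contains elements of both signs.

Let $\eta$ be a vector with no zero coordinate that is not parallel to $\xi$. Each set $T\cap e_lT_\eta$ has at most one element. Such an element maps $\eta$ to $e_l\eta e_l^{-1}$ and fixes $\xi$, so
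$$\xi_m\eta_m+\xi_n\eta_n=0.\tag{7}$$
This cannot hold for all three $l$. Therefore $T\cap KT_\eta$ has at most two elements other than $1$.

Write $r=v_0t_0$ with $v_0\in K$ and $t_0\in T$. By (2), $Z^{-1}\subset KT_\eta$ for $\eta=v_0\xi v_0^{-1}$. If $v_0\ne1$, two of the equations (7) hold, which gives $|\xi_1|=|\xi_2|=|\xi_3|$. The two nontrivial elements of $T\cap KT_\eta$ are then those of $T\cap H$. So $S\subset K\cup H$, and Proposition 3 applies.

We may therefore assume $r\in T$. Suppose that $\xi^*$ is not parallel to $\xi$. Since $Z\subset KZ^*\subset KT_{\xi^*}$, equation (7) gives $\xi_1\xi_2=\xi_3^2$. We may write $\xi=i+\tau^2j+\tau k$. Then
$$Z=\{t_1,t_2\},\qquad t_1=-\tau^3+\xi,\qquad t_2=\tau^{-1}+\xi,$$
because direct multiplication shows that $it_1,jt_2\in T_{\xi^*}$.

Both points are full, so $X=Z$ by Step 1. By (2), the involution $t\mapsto t^{-1}r$ permutes $\{1,t_1,t_2\}$. It has only two fixed points in $T$, so it fixes exactly one of these three. Hence $t_1t_2=1$, $t_1^2=t_2$ or $t_2^2=t_1$. The first equation gives $\tau^4=1$, and each of the others gives $(\tau^2-1)(\tau^4+1)=0$. So $\tau^2=1$, and again $S\subset K\cup H$.

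Finally, let $\xi^*$ be parallel to $\xi$. Then $\xi$ is proportional to $i-j+\tau k$ with $\tau\ne0$. By (2), $S$ is invariant under the two maps $\Phi,\Phi'$ displayed in class IV. Since $\Phi\Phi'(x)=uu'xr^2$, the element $r$ has finite order.

The maps $(\Phi\Phi')^p\Phi$ and $(\Phi'\Phi)^p\Phi'$ have the same form as $\Phi$ and $\Phi'$, with $r^{2p+1}$ in place of $r$ and the same product $uu'$. So we may assume that $r$ is a rotation through $2\pi/2^d$ with $d\ge0$. If $d\le1$, then $uu'S=S$ and $S$ is in class I. Otherwise $S$ is in class IV. ∎

### 4.4 Extensions of class V

From now on, the colours of an element of $S$ or $S^*$ are those of its pair.

**Proposition 5.** *Sets of class V are permissible. If $S$ has a relabelling in which every pair has a colour in $\{1,k\}$, then $S$ belongs to class I, II, III or V.*

*Proof.* In class V we have $S^*\subset C_3\cup\Sigma^\circ\cup\Sigma'^\circ$. By Lemma 2(c), the maps $f=\kappa_\Sigma$ and $g=\kappa_{\Sigma'^\circ}$ satisfy (1). Condition (2) is the assumed invariance.

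For the second statement, split each of $S\setminus C_3$ and $S^*\setminus C_3$ into its parts of colour $1$ and colour $k$. If one of the four parts is empty, then $f$ or $g$ is the identity, possibly after recolouring by $k$. By (1) the relabelling is then regular, and Proposition 2 applies.

Otherwise Lemma 2(c) gives 3-sheets $\Sigma,\Sigma'$ that contain the four parts as follows:

| | colour $k$ | colour $1$ |
|---|---|---|
| $S\setminus C_3$ | $\Sigma$ | $\Sigma'$ |
| $S^*\setminus C_3$ | $\Sigma'^\circ$ | $\Sigma^\circ$ |

Applying $*$ gives $\{\Sigma^\dagger,\Sigma'^\dagger\}=\{\Sigma,\Sigma'\}$. If $\Sigma=\Sigma'$, this sheet is straight, and the relabelling is regular by (E1). So let $\Sigma\ne\Sigma'$. Then $f=\kappa_\Sigma$ and $g^*=\kappa_{\Sigma'^\dagger}$ on $S$.

Suppose $r\in C_3$. By (2), right multiplication by $r$ permutes the two sheets. Their lines are either coordinate axes, or two lines whose angle bisectors are the coordinate axes. So $r$ preserves the pair of axes $\mathbb Ri,\mathbb Rj$. Hence $r\in K\cup Kw$, and $S$ is in class V.

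Suppose $r\notin C_3$. By (4), the elements $ur\in S$ and $u'^*r\in S^*$ have the same colours and lie in the same 3-sheet. The table gives $\Sigma'=\Sigma^\circ$. Since $\dagger$ keeps the row index of a sheet and $\circ$ changes it, both sheets are straight.

They cannot be $C_1\setminus K$ and $C_2\setminus K$, since $f(S)r$ would then contain a full element. So they are $C_{12}\setminus C_3$ and $C_{21}\setminus C_3$. Exchanging the players if necessary, assume $r\in C_{12}\setminus C_3$, so that $r_{23}\ne0$. For each $x\in f(S)$, both $x$ and $xr$ lie in $C_3\cup C_{12}\cup C_{21}$.

- If $x\in C_{12}$, then $(xr)_{[1]}=\pm r_{[2]}$, so $(xr)_{13}\ne0$ and $xr\in C_{21}$. This forces $r_{21}=0$, hence $r\in H_-$, and then $x\in C_{12}\cap C_{23}=H_-$. Such an $x$ exists, so $r\in H_-$.
- If $x\in C_{21}$, then $xr\in C_2$. Hence $xr\in K$ and $x\in H_+$.
- If $x\in C_3$, then $xr\in C_{31}$. Hence $xr\in C_{12}\cap C_{31}=H_-$ and $x\in K$.

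Thus $S\subset K\cup H$, and Proposition 3 applies. ∎

### 4.5 The remaining relabellings

**Proposition 6.** *Suppose $S$ has a relabelling in which all pairs are coloured, and no recolouring of it satisfies the hypothesis of Proposition 5. Then $S$ belongs to class I, II or III.*

*Proof.* Let $\chi_l$ be the character of $K$ with kernel $\{1,e_l\}$, and call $\chi_3$ the *parity*. For thick $a\in S$, let $c_1(a)$ be the colour of $(a,f(a))$ and let $c_2(a)$ be the colour of $(a^*,g(a^*))$. Thus $f$ conjugates $a$ by $c_1(a)$, and $g^*$ conjugates it by $c_2(a)^*$. For thick $a,z\in S$, Lemma 2(c) gives
$$c_1(a)c_2(z)=e_l\quad\Longrightarrow\quad a\text{ is $l$-dual to }z^*\text{ and }z\text{ is $\bar l$-dual to }a^*.\tag{8}$$
In that case $a$ and $z$ are full and have the same sign, by Lemma 1(a).

Elements of $C_1\cup C_2$ have colours of both parities, and every other element has a single parity. By hypothesis, some element of $S$ and some element of $S^*$ have different single parities. They are thick by Lemma 2(d). So
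$$c_1(a)c_2(z)\in\{i,j\}\quad\text{for some thick }a,z\in S.\tag{9}$$
If some thick element were not full, (8) would make $c_1$ and $c_2$ equal to one constant, contrary to (9). So all thick elements are full.

Suppose both signs occur in $S$. By (8), $c_1$ takes a constant value $c_\pm$ on the elements of sign $\pm$, and $c_2$ takes the value $c_\mp$ there. By (9), $c_+c_-=e_l$ with $l\ne3$. So every thick $a$ is $l$-dual to $a^*$, and it lies in $H$ by Lemma 1(d). By Lemma 2(d), the thin elements of $S$ and $S^*$ have both colours $c_\pm$, so they lie in $C_l$. The thin elements of $S$ therefore lie in $C_l\cap C_{\bar l}=K$, and Proposition 3 applies.

Suppose now that only one sign occurs. Split the thick elements of $S$ into three sets:

- $S_H=S\cap H$;
- $M$, the thick elements in $(C_{12}\cup C_{21})\setminus H$;
- $N$, the remaining ones.

The set $M\cup S_H$ lies in one straight 3-sheet. By Lemma 1(d), $c_1=c_2$ on $N$. If $a,z\in N$ and $c_1(a)c_1(z)=e_l$, then (8), used in both orders, shows that $a$ is both $l$-dual and $\bar l$-dual to $z^*$. Lemma 1(c) gives $l=3$. So the parity is constant on $N$.

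*Case 1: $M\ne\emptyset$.* For $a\in M$ and $z\in M\cup S_H$, the element $a$ is 3-dual to $z^*$, and $z$ is 3-dual to $a^*$. By (8) and Lemma 1(c), $c_1$ and $c_2$ have one common parity on $M\cup S_H$. By (9), $N$ is nonempty and has the other parity.

By Lemma 1(b), there is $l\in\{1,2\}$ such that each element of $M$ lies only in a 3-sheet and an oblique $l$-sheet. For $a\in M$ and $z\in N$, (8) gives $c_1(a)c_2(z)=e_l$ and $c_1(z)c_2(a)=e_{\bar l}$. So $M\subset\Sigma$ and $N^*\subset\Sigma^\circ$ for one oblique $l$-sheet $\Sigma$. After recolouring,
$$c_1=c_2=1\ \text{ on }N,\qquad c_1=e_l,\quad c_2=e_{\bar l}\ \text{ on }M.$$
An element of $S_H$ lies in no oblique sheet, so it is not $l$-dual to any element of $N^*$. Hence $c_1=e_{\bar l}$ and $c_2=e_l$ on $S_H$. All thin elements have colour $1$ by Lemma 2(d). It follows that $g^*=f$.

The thin elements of $S$ also have colour $e_{\bar l}$, so they lie in $C_{\bar l}$. The thick elements of $S$ and $S^*$ have opposite signs. So (4) gives $r\in C_{\bar l}\cap C_l=K$.

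Both permutations in (2) therefore preserve $M$. Since $f(M)\subset\Sigma$, both $\Sigma r$ and $\Sigma r^*$ meet $\Sigma$. As $\Sigma$ is oblique, $r$ and $r^*$ lie in $\{1,e_l\}$, so $r=1$. Now (2) gives $uu'S=S$, and $S$ is in class I.

*Case 2: $M=\emptyset$ and $N\ne\emptyset$.* Exchanging the players if necessary, (9) gives $h\in S_H$ such that $c_1(h)$ has the parity opposite to that of $N$. For each $a\in N$ we then have $c_1(h)c_2(a)=e_l$ with $l=l(a)\in\{1,2\}$. By (8), $a^*$ lies in a straight $l$-sheet, so $a\in C_{l3}\cup C_{3l}$.

Suppose $l(a)=1$ and $l(z)=2$. Then $c_1(a)c_2(z)=k$, so both elements lie in 3-sheets. Lemma 1(b) gives $a\in C_{13}$ and $z\in C_{23}$, and their signs differ. This is impossible, so $l$ is constant. Since there is only one sign, $N\cup S_H$ lies in one of the sets $C_{l3},C_{3l}$.

Recolour so that $c_1=c_2=1$ on $N$. By (8) and Lemma 1(b), $c_1$ and $c_2^*$ take values in $\{1,e_l\}$ on $S_H$. All thin elements have colour $1$. Those of $S^*$ also have colour $c_1(h)=e_l$, so those of $S$ lie in $C_{\bar l}$. By (E2) the relabelling is regular.

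*Case 3: $M=N=\emptyset$.* By Proposition 3 we may assume that $S$ meets $C_{\bar l}\setminus K$ for some $l$. By Lemma 2(d), $\chi_{\bar l}(c_2)$ is constant and equals the value of $\chi_{\bar l}$ on the colours of $S\cap C_{\bar l}\setminus K$. Likewise, $\chi_l(c_1)$ is constant and equals the value of $\chi_l$ on the colours of $S^*\cap C_l\setminus K$.

Suppose $S$ also meets $C_l\setminus K$, as it does when $l=3$. Lemma 2(d) then shows that $\chi_l$ and $\chi_{\bar l}$ are both trivial on all products $c_1(a)c_2(z)$. This contradicts (9).

So $l\neq3$, and all thin elements of $S$ lie in $C_{\bar l}$. Recolour so that the two constants equal $1$. Then all thin elements have colour $1$, and $c_1,c_2^*$ take values in $\{1,e_l\}$. The set $S_H$ lies in $C_{l3}$ or in $C_{3l}$, so the relabelling is regular by (E2). ∎

This completes the proof of Theorem 1.

### 4.6 Independence of the classes

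**Proposition 7.** *Each of the classes I–V contains a set that belongs to no other class.*

*Proof.* In every example below, stable means invariant by Lemma 3. So any admissible $r$ lies in $KS\cap KS^*$. Recall that in class IV the element $r$ is full and has order at least four.

*Class I.* Take $\{1,i,x,ix\}$, where $x$ is full and lies in no sheet. This excludes III and V. Only one sign occurs, so $r\in K$, which excludes IV. Class II would need $xi\in Kx$. Then $x\in C_{s1}$ for some $s$, and $x$ would lie in a sheet.

*Class II.* Take $\{1,i,x,ixi\}$ with $x$ thick in $C_{32}\setminus H$. This set is invariant under $y\mapsto iyi$ and $y\mapsto kyj$. It contains neither $ix$ nor $j$, which excludes I. Only one sign occurs, which excludes IV. The element $x$ lies in no 3-sheet, which excludes III and V.

*Class III.* Take $\{1,i\}\cup H_-\cup\{h\}$ with $h\in H_+$. Its odd size excludes I, and the order of $r$ excludes IV. In classes II and V we would have $r\in K$. Each of the two maps would fix $h$ and act on it as $h\mapsto vhv'$, with $v,v'\in K$ and $vv'\in\{1,i\}$. This forces $(v,v')=(1,1)$ or $(k,j)$, which is incompatible with $uu'\in\{i,j\}$.

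*Class IV.* Take $\{1,i\}\langle\rho\rangle\cup\{t,\ t^{-1}\rho,\ it^{-1}\rho^{-1},\ it\rho^2\}$. Here $\rho\in T$ is a quarter-turn, and $t\in T$ has infinite order and lies in no sheet. The choice of $t$ excludes I, III and V. By the count following (7), $KSr=KS$ forces $r\in T$. The axis of $T$ is orthogonal to $w$, which excludes II.

*Class V.* Put $x=2+i$, $y=2+j$, $z=2+k$, and take
$$\{1,\ i,\ x,\ jxk,\ y,\ iy,\ kyk,\ jyk,\ z,\ iz\}.$$
This set is in class V with $\Sigma=C_1\setminus K$, $\Sigma'=C_2\setminus K$, $u=i$ and $u'=r=1$. It contains neither $ix$ nor $j$, which excludes I. It is thin and not contained in $K$, which excludes III and IV. In class II, thinness of $Sr$ would force $r\in K$, so we could take $r=i$. Then $u\in\{1,i\}$, but neither $zi$ nor $izi$ belongs to the set. ∎

## 5 Permissible extensions combining four strategies

We now return to the case studied in [5].

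**Theorem 2.** *A set $S=\{1,i,a,a'\}$ of four distinct elements of $G$ is permissible if and only if one of the following holds:*

(a) *$a'=ia$;*

(b) *$a\in C_{st}\setminus C_3$ for some $s,t\in\{1,2\}$, and $a'=jak$;*

(c) *$a$ and $a'$ both lie in $H_+$, both lie in $H_-$, or both lie in $\{1\pm i,\ j\pm k\}$;*

(d) *$a\in C_{23}\cup C_{32}$ and $a'=iai$, or $a\in C_{23}$ and $a'=ai$.*

*Proof.* The sets in (a)–(c) are stable under $x\mapsto ix$. For (b) and (c) this follows from (E1) and (E2). In (d), a set with $a'=iai$ is invariant under $x\mapsto ixi$ and $x\mapsto kxj$. A set with $a'=ai$ is invariant under $x\mapsto xi$ and $x\mapsto jxj$. In both cases the identity maps $f,g$ give a relabelling with $r=i$.

Conversely, let (3) hold and let $a'\ne ia$. With $r=F'(1)$ we have $F(i)=r$, $F(1)=ir$ and $F'(j)=jr$. So $S$ contains $\{r,ir\}$ and $\{r^*,ir^*\}$. Both sets must be $\{1,i\}$, and hence $r=1$. Thus $F$ permutes $\{a,a'\}$, and $F'$ fixes $1$ and $j$.

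*Suppose $F'$ is the identity.* Then $F(x)\equiv ix\ne F(x)$ for $x=a,a'$, so Lemma 3 applies. If both elements lie in $H$, the inclusions in that lemma force them to have the same sign, which is (c). Otherwise assume $a\notin H$.

If $F$ exchanges $a$ and $a'$, then (E1) gives (b). If $F$ fixes them, then (E1) gives $ia=kak$, that is, $a\in C_{23}$. Since $a\notin H$, it follows that $a\in C_1\cap C_{23}=\{1\pm i,j\pm k\}$ and $S\subset C_3\cup C_1$. The same argument then applies to $a'$, which gives (c).

*Suppose $F'$ exchanges $a^*$ and $a'^*$.* Using (3) with one classical strategy gives $P(a)=P(a')=P(ia)$. So both matrices have the same diagonal $(p,0,0)$. Each has one of the forms
$$R_1(q,\epsilon)=\begin{pmatrix}p&q&0\\0&0&\epsilon\\ \epsilon q&-\epsilon p&0\end{pmatrix},\qquad R_2(q,\epsilon)=\begin{pmatrix}p&0&q\\ \epsilon q&0&-\epsilon p\\0&\epsilon&0\end{pmatrix},$$
where $p^2+q^2=1$ and $\epsilon=\pm1$. Left multiplication by $i$ negates $\epsilon$, and right multiplication by $i$ negates both $q$ and $\epsilon$. If $q=0$ we are in case (c), so let $q\ne0$.

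Let $d(x,y)$ be the diagonal of the matrix of $x(y^*)^{-1}$. Exchanging the classical rows negates $d_2$ and $d_3$. The entry $d_3$ is symmetric in $x,y$. With primes denoting the parameters of the second argument,
$$\begin{aligned}d(R_1,R_1')&=\bigl(0,\ 0,\ \epsilon\epsilon'p(q+q')\bigr),\\ d(R_2,R_2')&=(\epsilon'pq,\ \epsilon pq',\ 0),\\ d(R_1,R_2')&=(\epsilon'qq',\ -\epsilon q',\ -\epsilon\epsilon'q).\end{aligned}$$

Suppose $a$ has the first form and $a'$ the second. If $F$ fixes them, (3) requires $d_1(a,a')=d_1(a,a)=0$. If $F$ exchanges them, it requires $d_3(a',a)=-d_3(a,a')$. Both requirements fail.

So the two matrices have the same form, and $q'=-q$ because $a'\notin\{a,ia\}$. This is (d), unless the form is $R_2$ and $\epsilon'=-\epsilon$. In that case $d_1d_2=p^2q^2$ at all four profiles in $\{a,a'\}^2$. Equation (3) negates this product, so $p=0$ and we obtain (c). ∎

Table 1 expresses the result in terms of angles, up to a global sign of each operator.

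| Family | $U_1$ | $U_2$ |
|---|---|---|
| (a) | any $U(\theta,\alpha,\beta)$ | $U(\pi-\theta,-\beta,\pi-\alpha)$ |
| (b) | $U(\theta,\alpha,\beta)$ with $0<\theta<\pi$ and $\alpha+\beta,\ \alpha-\beta\in\frac\pi2\mathbb Z$ | $U(\pi-\theta,-\beta,-\alpha)$ |
| (c) | $U(\frac\pi2,\alpha,\beta)$ with $\sin2\alpha\sin2\beta=\pm1$ | same form, with the same sign |
| (c) | $U(\frac\pi2,\alpha,\beta)$ with $\alpha\in\frac\pi2\mathbb Z$ and $\beta-\alpha\in\pi\mathbb Z$ | same form |
| (d) | $U(\frac\pi2,\alpha,\pm\alpha)$ | $U(\frac\pi2,-\alpha,\mp\alpha)$ |
| (d) | $U(\frac\pi2,\alpha,-\alpha)$ | $U(\frac\pi2,\pi-\alpha,\alpha)$ |

*Table 1. All permissible sets $\{I,\mathrm iX,U_1,U_2\}$ of four distinct strategies.*

In the classes A–E of [5], an operator with $0<\theta_1<\pi$ has $\alpha_1,\beta_1\in\frac\pi4\mathbb Z$, and $\sin^2\alpha_2=\sin^2\beta_1$. Three kinds of permissible sets are therefore missing there.

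1. Almost all of family (a) is missing. These sets are permissible already by [5, Proposition 2]. They are lost when [5, Eq. (56)] is inferred from the preceding system.
2. Some sets in (c) are missing, such as $U_1=U(\frac\pi2,0,0)$, $U_2=U(\frac\pi2,\frac\pi2,\frac\pi2)$.
3. The sets in (d) with $\sin4\alpha\ne0$ are missing. These do not satisfy the criterion of [5] at all, since $[x]=\{x\}$ for every $x\in S$ by Lemma 3, while $ia\notin S$.

**Example.** Let $U_1=U(\frac\pi2,\alpha,\alpha)$ and $U_2=U(\frac\pi2,-\alpha,-\alpha)$. Put $t=\cos^2\alpha$, $t'=1-t$ and $\sigma=\frac14\sin4\alpha$. Let $\rho_0,\rho_1$ be the row averages of $\Gamma$, let $\gamma_0,\gamma_1$ be its column averages, and let $\Delta$ be the average of all four entries. The extension is
$$\begin{pmatrix}
\Delta_{00}&\Delta_{01}&t\rho_0+t'\rho_1&t\rho_0+t'\rho_1\\
\Delta_{10}&\Delta_{11}&t\rho_1+t'\rho_0&t\rho_1+t'\rho_0\\
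t\gamma_0+t'\gamma_1&t\gamma_1+t'\gamma_0&\Delta+\sigma(\Delta_{00}-\Delta_{11})&\Delta+\sigma(\Delta_{10}-\Delta_{01})\\
t\gamma_0+t'\gamma_1&t\gamma_1+t'\gamma_0&\Delta-\sigma(\Delta_{10}-\Delta_{01})&\Delta-\sigma(\Delta_{00}-\Delta_{11})
\end{pmatrix}.$$
Exchanging the rows of $\Gamma$ exchanges the first two rows and the last two columns of this bimatrix. Renaming the first player's classical strategies is thus compensated in part by renaming the second player's quantum strategies. A criterion that permutes the strategies of only one player cannot detect this.

## 6 Conclusions

We have determined all permissible finite strategy sets in the maximally entangled two-player EWL scheme, assuming that the players share one set containing $I$ and $\mathrm iX$. Closure under $\varphi$ is only one source of invariance. The others are closure under a second Pauli operator, dihedral symmetry, and three exceptional classes supported on the tetrahedral group or on finitely many circles.

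For four strategies, Theorem 2 completes the list in [5], so the equilibrium studies based on that list can now be extended to the missing families. Partial entanglement, different strategy sets for the two players, and games with more players are not covered here.
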